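# On the estimation of spectra of integral operators with bounded kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, how accurately the eigenvalues of an integral operator with a bounded symmetric kernel can be estimated. No positivity, smoothness or low rank is assumed. The data is either the kernel matrix of $n$ independent points, or a random graph with edge probabilities $\rho K(X_i,X_j)$, where $0\le K\le1$, $\rho$ is known and $n\rho$ exceeds an absolute constant. We find the minimax rate in $\ell_p$ for every $2<p\le\infty$. For finite $p$, the optimal resolution is finer than the optimal uniform error by a factor of order $\log(n\rho)$.

## 1. Introduction

Let $X_1,\dots,X_n$ be independent points with law $\Pi$, let $K$ be a symmetric kernel, and let $L_K$ be its integral operator on $L_2(\Pi)$. Kernel methods and the spectral analysis of networks both rely on the values $K(X_i,X_j)$ to reveal the eigenvalues of $L_K$. V. Koltchinskii and E. Giné [KG00] proved that the spectrum of the normalized kernel matrix with deleted diagonal converges in $\ell_2$ for every square integrable $K$. If $K$ is positive definite with bounded diagonal, the problem reduces to a sum of independent rank-one operators, and the bounds of S. Smale and D.-X. Zhou [SZ09] and the dimension-free Bernstein inequality of S. Minsker [Min11] apply. This reduction is not available for indefinite kernels, such as a general graphon. It also leaves open whether the empirical eigenvalues are the best estimators.

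This note finds the optimal rates for arbitrary bounded kernels in two models. In both, the points $X_i$ are hidden.

- **Kernel matrix.** Here $|K|\le1$, and we observe $Y_{ij}=K(X_i,X_j)$ for $i\ne j$. We set $\rho=1$.
- **Random graph.** Here $0\le K\le1$ and $\rho\in(0,1]$ is known. Given the points, the edges $A_{ij}$, $i<j$, are independent Bernoulli variables with means $\rho K(X_i,X_j)$. We set $Y_{ij}=A_{ij}/\rho$.

Assume $n\rho\ge3$, and let
$$
\eta:=\frac1{\sqrt{n\rho}}+\sqrt{\frac{\log n}{n}},\qquad
r:=\frac1{\sqrt{n\rho}\,\log(n\rho)}+\frac1{\sqrt{n\log n}} .
$$
We show that, once $n\rho$ exceeds an absolute constant, the minimax error (in probability) for the ordered spectrum over all kernels is of order
$$
\eta\quad\text{in }\ell_\infty,\qquad\qquad r^{1-2/p}\quad\text{in }\ell_p,\ \ 2<p<\infty .
$$
Graphs of bounded average degree are included. Under the constraint $\sum_j|\lambda_j|^s\le1$ with $1\le s\le 2$, the rate in $\ell_p$, $2\le p<\infty$, is $r^{1-s/p}$. One estimator attains all these rates.

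Note that $\eta\asymp r\log(n\rho)$. In the graph model, a single eigenvalue smaller than $c/\sqrt{n\rho}$ cannot in general be detected reliably; this is the scale of the Kesten–Stigum threshold. Nevertheless, a large group of eigenvalues can be resolved well below this scale, with no model for the kernel. The estimator sums over cycles of all lengths, and we make no claim of computational efficiency.

Earlier results for general kernels include convergence of the spectra of dense graphs [BCL+12], $\ell_2$ bounds for geometric graphs under smoothness assumptions [DLP19], and uniform bounds for random submatrices of bounded matrices [BDD+24], [SW25]. The bound of [SW25] is sharp up to logarithmic factors. A logarithmic gain over the empirical estimator is known for the sorted probabilities of a discrete distribution [VV11], [HJW18], and for quantum states [PSTW26], [BST26]. Subgraph and cycle counts were used to estimate moments in [BCL11], [MNS15] and, for covariance matrices of data with independent components, in [KV17]. See [Kol24] for trace functionals of Gaussian covariance operators. Our main new tool is a dimension-free variance bound for sums of cycle counts of unbounded length.

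Section 2 treats the uniform error and Section 3 contains the variance bound. The estimator is constructed in Section 4 and shown to be optimal in Section 5.

## 2. Bernstein's inequality for the eigenvalues of kernel matrices

Throughout, the underlying space is standard Borel and $K$ is measurable, symmetric and bounded by $1$ in absolute value. We write $L=L_K$ and $K_x=K(x,\cdot)$. Thus $\|K_x\|\le1$ in $L_2(\Pi)$, $\mathbb E\,K_{X_1}\otimes K_{X_1}=L^2$, and the eigenvalues $\lambda_j$ of $L$ satisfy $\sum_j\lambda_j^2\le1$. The letters $C,c$ denote positive constants which depend only on their subscripts, if any.

For a compact self-adjoint operator $B$, let $\lambda_1^+(B)\ge\lambda_2^+(B)\ge\dots$ be its positive eigenvalues, completed by zeros, and let $\lambda_j^-(B):=\lambda_j^+(-B)$. Denote by $\delta_p(B,B')$ the $\ell_p$ distance between the families $(\lambda_j^\pm(B))_{j,\pm}$ and $(\lambda_j^\pm(B'))_{j,\pm}$. The same notation is used for estimators of these families. By Weyl's inequality, $\delta_\infty(B,B')\le\|B-B'\|$.

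We use the following case of [Min11, Theorem 2.1] and its extension to Hilbert spaces. Let $w_i$ be finitely many independent vectors in a separable Hilbert space with $\|w_i\|^2\le R$. Let $V=\sum_i\mathbb E\,w_i\otimes w_i$ and $\mu\ge\|V\|$. Then, for $t>0$,
$$
\mathbb P\Big(\Big\|\sum_i w_i\otimes w_i-V\Big\|>t\Big)\le C\Big(1+\frac{\operatorname{tr}V}{\mu}\Big)\exp\Big(-\frac{t^2}{2R\mu+Rt}\Big).\tag{2.1}
$$
Indeed, the variance operator of the sum is at most $RV$. Its norm can be raised to $R\mu$ by appending an independent scalar coordinate.

Let $H_n$ be the matrix with entries $K(X_i,X_j)/n$ for $i\neq j$ and zero diagonal.

**Theorem 2.1.** *For every $\varepsilon>0$,*
$$
\mathbb P\big(\delta_\infty(H_n,L)>13\varepsilon\big)\le Cn^2e^{-n\varepsilon^2/20}.
$$

**Remarks.**

1. A sample of order $\varepsilon^{-2}\log(1/\varepsilon)$ therefore gives all eigenvalues to within $\varepsilon$. By Theorem 5.1, no estimator can remove the logarithm. For positive definite kernels with bounded diagonal it is not needed [SZ09].
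2. The splitting of the spectrum used below appears in [BDD+24] and [SW25]. The treatment of the small eigenvalues is in the spirit of [RV07].

*Proof.* We may assume that $\varepsilon<1$ and $n\varepsilon^2\ge1$. Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues with $|\lambda_l|>\varepsilon$, so that $d\le\varepsilon^{-2}\le n$. Choose the versions $\varphi_l(x)=\langle K_x,\varphi_l\rangle/\lambda_l$ of their orthonormal eigenfunctions. By Bessel's inequality,
$$
\sum_{l\le d}\lambda_l^2\varphi_l(x)^2\le1\quad\text{for all }x.\tag{2.2}
$$
Hence $K'(x,y):=\sum_{l\le d}\lambda_l\varphi_l(x)\varphi_l(y)$ is bounded by $1/\varepsilon$. The kernel $K'':=K-K'$ satisfies $|K''|\le2/\varepsilon$, $\|K''_x\|\le1$ and $\|L_{K''}\|\le\varepsilon$.

Put $\Phi=n^{-1/2}(\varphi_l(X_i))_{i,l}$ and $\Lambda=\operatorname{diag}(\lambda_l)$. Then
$$
H_n=\Phi\Lambda\Phi^T-D+H'',
$$
where $H''$ is the analogue of $H_n$ for $K''$, and $D$ is diagonal with $\|D\|\le1/(n\varepsilon)\le\varepsilon$.

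*Small eigenvalues.* For $I\subset\{1,\dots,n\}$, let $M_I$ be the block of $H''$ with rows in $I$ and columns outside $I$, extended by zeros. Its rows are $w(X_i)$, $i\in I$, where $w(x)=n^{-1}(K''(x,X_j))_{j\notin I}$. The scalar Chernoff bound shows that all of them satisfy $\|w(X_i)\|^2\le2/n$, except with probability $ne^{-n\varepsilon^2/12}$.

Apply (2.1) with $R=1/n$ and $\mu=t=\varepsilon^2$ to
$$
\Sigma:=n^{-1}\sum_{j\notin I}K''_{X_j}\otimes K''_{X_j}.
$$
It gives $\|\Sigma\|\le2\varepsilon^2$, except with probability $Cne^{-n\varepsilon^2/3}$. Condition on $(X_j)_{j\notin I}$ in this event. The matrix $n\int w\otimes w\,d\Pi$ is the Gram matrix of the vectors $n^{-1/2}K''_{X_j}$, so it has norm $\|\Sigma\|$ and trace at most $1$. Apply (2.1) to the vectors $w(X_i)\mathbf 1\{\|w(X_i)\|^2\le 2/n\}$ with $R=2/n$ and $\mu=t=2\varepsilon^2$. Altogether,
$$
\mathbb P(\|M_I\|>2\varepsilon)\le Cne^{-n\varepsilon^2/12}.
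$$
Now $H''$ is four times the average of $M_I$ over all $I$, and $\|M_I\|\le2/\varepsilon$. Therefore $\mathbb E(\|H''\|-8\varepsilon)_+\le Cn\varepsilon^{-1}e^{-n\varepsilon^2/12}$, and
$$
\mathbb P(\|H''\|>9\varepsilon)\le Cn^2e^{-n\varepsilon^2/12}.\tag{2.3}
$$

*Large eigenvalues.* Write $\Phi^T\Phi=I_d+E$. Fix $t\ge\varepsilon$, and let $W$ be diagonal with entries $2|\lambda_l|/(|\lambda_l-t|+\varepsilon)$. Then $\|W\|\le2t/\varepsilon$. Since $|\lambda_l|(|\lambda_l-t|+\varepsilon)\ge\varepsilon t/2$, (2.2) shows that the vectors $n^{-1/2}W^{1/2}(\varphi_l(X_i))_l$ have squared norms at most $4/(n\varepsilon t)$. By (2.1),
$$
-W^{-1}\preceq E\preceq W^{-1}\tag{2.4}
$$
except with probability $Cne^{-n\varepsilon^2/20}$.

Let $n_+$ denote the number of positive eigenvalues. The two Schur complements of $\begin{pmatrix}-tI_n&\Phi\\ \Phi^T&-\Lambda^{-1}\end{pmatrix}$ give
$$
n_+(\Phi\Lambda\Phi^T-tI_n)=n_+(I_d-t\Lambda^{-1}+E)-\#\{l:\lambda_l<0\}.
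$$
The diagonal matrices $I_d-t\Lambda^{-1}\pm W^{-1}$ have entries
$$
\frac{\lambda_l-t}{\lambda_l}\pm\frac{|\lambda_l-t|+\varepsilon}{2|\lambda_l|}.
$$
Both are positive if $\lambda_l<0$ or $\lambda_l>t+\varepsilon$, and neither is positive if $0<\lambda_l\le t-\varepsilon$. So (2.4) implies
$$
\#\{l:\lambda_l>t+\varepsilon\}\le n_+(\Phi\Lambda\Phi^T-tI_n)\le\#\{l:\lambda_l>t-\varepsilon\}.
$$
Use this for all multiples $t$ of $\varepsilon$ in $[\varepsilon,1+2\varepsilon]$, and likewise for $-K$. We get $\delta_\infty(\Phi\Lambda\Phi^T,\Lambda)\le2\varepsilon$, except with probability $Cn^2e^{-n\varepsilon^2/20}$. Together with $\delta_\infty(\Lambda,L)\le\varepsilon$, $\|D\|\le\varepsilon$ and (2.3), this proves the theorem. $\square$

In the kernel matrix model, put $\tilde H:=H_n$. In the graph model, delete all edges at vertices of degree greater than $20n\rho$, call the resulting adjacency matrix $A'$, and put $\tilde H:=A'/(n\rho)$.

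**Corollary 2.2.** *In both models, $\delta_\infty(\tilde H,L)\le C_1\eta$ with probability at least $1-C/n$, where $C_1$ is an absolute constant.*

*Proof.* Only the graph model needs an argument. We use the following case of the regularization theorem of [LLV17]. Suppose that a graph has independent edges with probabilities at most $\Delta/n$, where $\Delta\ge1$. Then, with probability at least $1-1/n$, deleting the edges at any set of at most $10n/\Delta$ vertices leaves a matrix $A'$ with $\|A'-\mathbb EA\|\le C(\sqrt\Delta+\sqrt{\Delta'})$, where $\Delta'$ is the largest remaining degree.

Condition on the points, and take $\Delta=n\rho$ and $k=\lfloor10n/\Delta\rfloor+1$. If $k$ vertices have degree above $20\Delta$, more than $10\Delta k$ edges meet them. By the Chernoff bound, this has probability at most $\binom nk(e/10)^{10\Delta k}\le e^{-n}$. Hence $\|\tilde H-H_n\|\le C/\sqrt{n\rho}$ with probability at least $1-C/n$. It remains to apply Theorem 2.1 with $\varepsilon=C\sqrt{\log n/n}$. $\square$

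## 3. A variance bound for sums over cycles

To go below the scale $\eta$, we estimate smoothed counts of eigenvalues without bias. In this section $(Y_{ij})$ is an infinite symmetric array. Given the points, its entries $Y_{ij}$, $i<j$, are independent. The law of $Y_{ij}$ is a fixed symmetric function of $(X_i,X_j)$, with mean $K(X_i,X_j)$ and variance at most $\nu^2$. Both models have this form with $\nu^2=1/\rho$.

Let $N$ be an independent Poisson variable with mean $m$. For $k\ge3$, put
$$
U_k:=m^{-k}\sum Y_{i_1i_2}Y_{i_2i_3}\cdots Y_{i_ki_1},
$$
where the sum is over $k$-tuples of distinct indices not exceeding $N$. Then $\mathbb EU_k=\operatorname{tr}L^k$.

Fix an even probability density $\psi$ whose Fourier transform is smooth and supported in $[-1,1]$. By the Paley–Wiener theorem, $\psi$ is entire and $|\psi(z)|\le C_Me^{|\operatorname{Im}z|}(1+|z|)^{-M}$ for every $M$. For integers $l\ge1$, define
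$$
g_l(z):=c_l\int_0^z(v/l)^2\,\psi(v-l)\,dv,
$$
with $c_l$ chosen so that $g_l(+\infty)=1$. Note that $c_l\le2$. The function $g_l$ is entire, increases on the real line, and vanishes to third order at $0$. It is a smooth version of the indicator of $(l,\infty)$. For real $u,v$,
$$
|g_l'(u+iv)|\le\frac{C_Me^{|v|}}{(1+|u-l|)^{M}},\qquad
g_l'(u)\le\frac{C_M\min(1,u^2/l^2)}{(1+|u-l|)^{M}}.\tag{3.1}
$$

Given $\omega\ge1$, expand $f_l(z):=g_l(\omega z)=\sum_{k\ge3}f_{l,k}z^k$ and set
$$
\hat F_l:=\sum_{k\ge3}f_{l,k}U_k .
$$
This sum is finite, since $U_k=0$ for $k>N$. Finally, define the effective dimension
$$
\mathcal N(t):=\sum_j\min(1,\lambda_j^2/t^2).
$$

**Theorem 3.1.** *We have $\mathbb E\hat F_l=\sum_jg_l(\omega\lambda_j)$. For every integer $J\ge1$,*
$$
\sum_{l=1}^J\operatorname{Var}\hat F_l\le C\exp\Big(C\frac{\omega\nu}{\sqrt m}+C\frac{\omega^2}{m}\Big)\big(J+\mathcal N(1/\omega)\big).
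$$

**Remarks.**

1. No assumption is made on the eigenfunctions. The number of vertices does not appear in front of the exponential, although the noise may add about $m$ spurious eigenvalues to the observed matrix.
2. The noise enters the exponent linearly in $\omega$, and the sampling of the points enters quadratically. This is the origin of the two different logarithms in $r$.

*Proof.* Place the vertices $1,\dots,q$ at distinct positions of a cycle of length $k$, and fill the other positions with new vertices. Take the conditional expectation of the product along the cycle, given $X_1,\dots,X_q$ and $(Y_{ab})_{a,b\le q}$. Let $\Psi_{k,q}$ be the sum of these expectations over all placements.

Two cycles with exactly $q$ common vertices are conditionally independent given the variables attached to those vertices. The factorial moments of $N$ are the powers of $m$. Hence
$$
\mathbb EU_kU_{k'}=\sum_{q\ge0}\frac{\mathbb E\Psi_{k,q}\Psi_{k',q}}{q!\,m^q}.
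$$
Each placement contributes a term with second moment at most $(1+\nu^2)^q$, so $\mathbb EU_k^2\le k!\,(1+(1+\nu^2)/m)^k$. By (3.1) and Cauchy's estimate, $|f_{l,k}|\le(C\omega)^k/k!$. The series for $\hat F_l$ thus converges absolutely in $L_2$. This gives the formula for the mean, and
$$
\operatorname{Var}\hat F_l=\sum_{q\ge1}\frac{\mathbb E(\Psi^l_q)^2}{q!\,m^q},\qquad \Psi_q^l:=\sum_kf_{l,k}\Psi_{k,q}.\tag{3.2}
$$
An arc between consecutive marked vertices $a,b$ contributes $Y_{ab}$ if it has one edge. It contributes $\langle K_{X_a},L^{i-2}K_{X_b}\rangle$ if it has $i\ge2$ edges.

*One common vertex.* Here $\Psi_1^l=\langle K_{X_1},u(L)K_{X_1}\rangle$, where $u(x)=f_l'(x)/x$. By (3.1), $|\Psi_1^l|\le\sup_{\mathbb R}|u|\le C\omega^2/l$. Also $\mathbb E|\Psi_1^l|\le\sum_j|\lambda_jf_l'(\lambda_j)|$. Since $\sum_l|x|g_l'(x)/l\le C\min(1,x^2)$, we obtain
$$
\sum_l\mathbb E(\Psi_1^l)^2\le C\omega^2\mathcal N(1/\omega).\tag{3.3}
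$$

*A contour integral.* Let $q\ge2$ and $\xi_{ab}=Y_{ab}-K(X_a,X_b)$. Extend the inner product bilinearly to complex functions, and put
$$
S_z(x,y):=z^{-1}K(x,y)+z^{-1}\langle K_x,(z-L)^{-1}K_y\rangle .
$$
For $|z|>1$, the sum of the contributions of arcs of all lengths $i\ge1$, weighted by $z^{-i}$, equals $\xi_{ab}/z+S_z(X_a,X_b)$. A placement is determined by the position of vertex $1$ ($k$ choices), a directed cyclic order $\gamma$ of $1,\dots,q$, and the lengths of the arcs. Therefore
$$
\Psi_q^l=\frac1{2\pi i}\int_\Gamma f_l'(z)\sum_\gamma\prod_{ab\in\gamma}\Big(\frac{\xi_{ab}}z+S_z(X_a,X_b)\Big)dz,\tag{3.4}
$$
where $\Gamma$ is the circle $|z|=2$. The integrand is analytic off $[-1,1]$. By (3.1), we may replace $\Gamma$ by the two lines $\operatorname{Im}z=\pm h$, and we choose $h:=q/\omega$. On these lines,
$$
\int_\Gamma|f_l'(z)||dz|\le Ce^q,\qquad\sum_l|f_l'(z)|\le C\omega e^q.\tag{3.5}
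$$

As an element of $L_2(\Pi)$, $S_z(x,\cdot)=(z-L)^{-1}K_x$. Using also $h\le q$, we get for $z\in\Gamma$
$$
\int|S_z(x,y)|^2d\Pi(y)\le\frac1{h^2},\qquad
\iint|S_z|^2d\Pi\,d\Pi=\sum_j\frac{\lambda_j^2}{|z-\lambda_j|^2},\qquad
|S_z|\le\frac{2q}{h|z|}.\tag{3.6}
$$

For a set $E$ of edges of $\gamma$, define
$$
T_l(\gamma,E):=\frac1{2\pi i}\int_\Gamma f_l'(z)z^{-|E|}\prod_{ab\in\gamma\setminus E}S_z(X_a,X_b)\,dz .
$$
We claim that
$$
\sum_{l\le J}\mathbb E|T_l(\gamma,E)|^2\le C^qh^{-2q}\big(J+\mathcal N(1/\omega)\big).\tag{3.7}
$$

If $E\ne\emptyset$, then $\gamma\setminus E$ is a union of paths. Integrating out their endpoints one at a time by (3.6), and using $|z|\ge h$, we find
$$
\mathbb E\Big|z^{-|E|}\prod_{ab\in\gamma\setminus E}S_z(X_a,X_b)\Big|^2\le h^{-2q}.
$$
Minkowski's inequality and (3.5) give (3.7).

If $E=\emptyset$, bound one factor by its supremum. The other factors form a path, to whose last edge we apply the identity in (3.6). This gives
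$$
\mathbb E\prod_{ab\in\gamma}|S_z(X_a,X_b)|^2\le4q^2h^{-2q}\tau(z),\qquad
\tau(z):=\sum_j\frac{h^2\lambda_j^2}{|z|^2|z-\lambda_j|^2}.
$$
The convolution formula for Poisson kernels yields
$$
\int_\Gamma\tau(z)|dz|=4\pi h\sum_j\frac{\lambda_j^2}{\lambda_j^2+4h^2}\le4\pi h\,\mathcal N(1/\omega).
$$
Now (3.7) follows from the Cauchy–Schwarz inequality, (3.5) and $\omega h=q$.

*Summation over cyclic orders.* For $q\ge3$, expanding (3.4) gives
$$
\Psi_q^l=\sum_E\Big(\prod_{ab\in E}\xi_{ab}\Big)\sum_{\gamma\supset E}T_l(\gamma,E),
$$
where $E$ ranges over sets of undirected edges. Given the points, the products of the $\xi_{ab}$ are orthogonal, with second moments at most $\nu^{2|E|}$.

A set $E$ with $|E|=e$ lies in at most $2(2q)^{q-e}$ cyclic orders. Indeed, if $e<q$, it suffices to order and orient its $q-e$ paths, isolated vertices included. There are $(q-1)!\binom qe$ pairs $(\gamma,E)$ with $|E|=e$. By the Cauchy–Schwarz inequality and (3.7),
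$$
\sum_{l\le J}\mathbb E(\Psi_q^l)^2\le(q-1)!\,(\nu^2+2q)^q\,C^qh^{-2q}\big(J+\mathcal N(1/\omega)\big).
$$
The same bound holds for $q=2$. In that case the term containing $\xi_{12}^2$ vanishes, because $f_l'(z)/z^2$ is entire.

Divide by $q!\,m^q$ and substitute $h=q/\omega$. The factor in front of $J+\mathcal N(1/\omega)$ is at most
$$
\Big(\frac{C\omega\nu}{q\sqrt m}\Big)^{2q}+\Big(\frac{C\omega^2}{qm}\Big)^q .
$$
Since $\sum_{q\ge1}(x/q)^q\le e^x$, the theorem follows from (3.2) and (3.3). $\square$

## 4. Application: estimation of the spectrum

We return to the two models, and take $m=n/2$ and $\nu^2=1/\rho$. Considering the cases $\rho\ge n^{-1/2}$ and $\rho<n^{-1/2}$ separately, one checks that
$$
\frac1{r\sqrt{n\rho}}+\frac1{r^2n}+\frac\eta r\le C\log(n\rho).\tag{4.1}
$$
Moreover, $r\le2/\sqrt{n\rho}$, so $\log(n\rho)\le2\log(2/r)$. Hence there is an absolute constant $c_0\in(0,1)$ such that, for $\omega:=c_0/r\ge1$, the exponential in Theorem 3.1 is at most $Cr^{-1/50}$. Put $J:=\lceil\omega^{2/3}\rceil$.

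The estimator is defined as follows. Draw $N$. If $N>n$ or $\omega<1$, output the spectrum of $\tilde H$. Otherwise compute $\hat F_1,\dots,\hat F_J$, and let
$$
y_j:=\max\{l\le J:\hat F_l\ge j-\tfrac12\},
$$
with $y_j=0$ if there is no such $l$. Define $\hat\lambda_j^+$ as the point closest to $y_j/\omega$ in the interval
$$
\big[\lambda_j^+(\tilde H)-C_1\eta,\ \lambda_j^+(\tilde H)+C_1\eta\big].
$$
Define $\hat\lambda_j^-$ in the same way from $-Y$ and $-\tilde H$.

**Theorem 4.1.** *In both models, for every $\Pi$ and $K$, the following holds with probability at least $1-Cr^{1/50}$:*
$$
\delta_\infty(\hat\lambda,L)\le C\eta,\qquad
\delta_p(\hat\lambda,L)\le C_p\,r\,\big(\mathcal N(r)+r^{-3/4}\big)^{1/p}\quad\text{for all }2\le p<\infty .
$$

**Remarks.**

1. If $\sum_j|\lambda_j|^s\le1$ with $1\le s\le2$, then $\mathcal N(r)\le r^{-s}$, and so $\delta_p\le C_p\,r^{1-s/p}$. Every kernel satisfies this condition with $s=2$. The estimator depends on neither $s$ nor $p$.
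2. If $L$ has rank at most $d$ and $d\ge r^{-3/4}$, then $\delta_2\le Cr\sqrt d$. The root mean square error per eigenvalue is then $O(r)$, which is smaller than $\eta$ by a factor of order $\log(n\rho)$. The exponent $3/4$ has not been optimized.

*Proof.* We may assume $r\le c_0$, since otherwise the claim is empty for large $C$. Regard the data as part of an infinite array. Write
$$
\mathcal N=\mathcal N(1/\omega)\le\mathcal N(r),\qquad G_l=\mathbb E\hat F_l,\qquad Z=\sum_{l\le J}|\hat F_l-G_l|.
$$
By Theorem 3.1, $\mathbb EZ\le Cr^{-1/100}\sqrt{J(J+\mathcal N)}$. So, with probability at least $1-Cr^{1/50}$, we have $N\le n$, the bound of Corollary 2.2, and
$$
Z\le r^{-3/100}\sqrt{J(J+\mathcal N)}.\tag{4.2}
$$
We work on this event and treat the positive eigenvalues. The negative ones are handled identically.

Put $x_j=\omega\lambda_j^+(L)$ and $B=3+2C_1\eta\omega$. By (4.1), $B\le C\log(2/r)$. The interval defining $\hat\lambda_j^+$ contains $\lambda_j^+(L)$. This proves the bound on $\delta_\infty$, and shows that
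$$
e_j:=\omega|\hat\lambda_j^+-\lambda_j^+(L)|\le\min(|y_j-x_j|,B).
$$
We claim that, for every integer $u\ge1$ and every $M$,
$$
\#\{j:x_j\le J,\ |y_j-x_j|\ge3u\}\le C_Mu^{-M}\mathcal N+4Z.\tag{4.3}
$$
Let $\kappa(t)=\#\{j:x_j>t\}$, and let $z_i=\omega\lambda_i$ run over the rescaled eigenvalues of both signs.

Suppose first that $y_j\ge x_j+3u$, and set $l=y_j$. Then $\kappa(l-u)<j\le\hat F_l+\frac12$. For a given $l$, at most $2(\hat F_l-\kappa(l-u))_+$ integers $j$ satisfy these inequalities. By (3.1),
$$
G_l-\kappa(l-u)\le\sum_{0<z_i\le l-u}g_l(z_i)\le C_M\sum_{0<z_i\le l-u}\frac{\min(1,z_i^2)}{(l-z_i)^{M+1}}.
$$
Summing over $l$, we find at most $C_Mu^{-M}\mathcal N+2Z$ such indices.

Suppose next that $y_j\le x_j-3u$ and $x_j\le J$, and set $l=\lceil x_j\rceil-u-1$. Then $u\le l\le J$ and $l>y_j$, so $\hat F_l+\frac12<j\le\kappa(l+u)$. For a given $l$, there are at most $2(\kappa(l+u)-\hat F_l)_+$ such $j$. By (3.1),
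$$
\begin{aligned}
\kappa(l+u)-G_l&\le\sum_{z_i>l+u}(1-g_l(z_i))+\sum_{z_i<0}|g_l(z_i)|\\
&\le C_M\sum_{z_i>l+u}(z_i-l)^{-M-1}+C_M\,l^{-M-1}\mathcal N .
\end{aligned}
$$
Summing over $l\ge u$ completes the proof of (4.3).

We now split $\sum_je_j^p$ into four parts.

- Indices with $x_j\le J$ and $|y_j-x_j|\ge3$ contribute at most $C_p(\mathcal N+B^pZ)$. To see this, sum (4.3) with $M=p+1$ over dyadic $u\le B$.
- Indices with $|y_j-x_j|<3$ and $y_j=0$ contribute at most $C_p\sum_j\min(1,x_j^2)\le C_p\mathcal N$, because $p\ge2$.
- Indices with $|y_j-x_j|<3$ and $y_j\ge1$ contribute at most $3^p$ each. Their number is at most $2\max_l(\hat F_l)_+\le C\mathcal N+2Z$.
- Indices with $x_j>J$ contribute at most $B^p$ each. Their number is at most $\omega^2/J^2\le J$.

By (4.2), $B^pZ\le J+\mathcal N+B^{2p}r^{-3/50}J$. Since $J\le Cr^{-2/3}$ and $\frac23+\frac3{50}<\frac34$, we conclude that
$$
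\sum_je_j^p\le C_p(\mathcal N+r^{-3/4}).
$$
Dividing by $\omega^p$ gives the result. $\square$

## 5. Lower bounds

For $1\le s\le2$, let $\mathcal K_s$ be the class of pairs $(\Pi,K)$ with $0\le K\le1$ and $\sum_j|\lambda_j|^s\le1$. The class $\mathcal K_2$ consists of all graphons.

**Theorem 5.1.** *There are absolute constants $c,C_0>0$ such that the following holds in both models. If $n\rho\ge C_0$, $1\le s\le2$ and $2\le p<\infty$, then every estimator $\hat\lambda$, possibly randomized, satisfies*
$$
\sup_{\mathcal K_s}\mathbb P\big(\delta_p(\hat\lambda,L)\ge c\,r^{1-s/p}\big)\ge\frac13,\qquad
\sup_{\mathcal K_s}\mathbb P\big(\delta_\infty(\hat\lambda,L)\ge c\,\eta\big)\ge\frac13 .
$$

**Remarks.**

1. Together with Theorem 4.1, this gives the rates stated in the introduction. In both $r$ and $\eta$, the edge noise dominates when $\rho\ll1/\log n$, and the sampling of the points dominates when $\rho\gg1/\log n$.
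2. The proof uses priors with matching moments, as in [LNS99] and [HJW18], and a second moment computation of the kind used in [MNS15]. To keep the kernel bounded, we use the imaginary Riesz product of Salem and Zygmund [SZ47].

*Proof.* Below, $o(1)$ refers to $n\rho\to\infty$ and is uniform in $s$ and $p$. We use the usual reduction to testing. Suppose that two priors produce laws of the data at total variation distance at most $1/5$. Suppose also that, with probability $1-o(1)$, they fall into two subsets of $\mathcal K_s$ whose spectra are at least $2\Delta$ apart. Then every estimator has error at least $\Delta$ with probability at least $1/3$ somewhere in $\mathcal K_s$.

*Two families.* Both are indexed by $t\in\mathbb R^d$ with $\sum_lt_l^2\le1/16$.

In Family I, the space is the disjoint union of $\{0,\dots,d\}\times\{\pm1\}$ and $\{\pm1\}^d$. The cube carries the uniform measure of mass $1/2$. For $l\ge1$, the cell $\{l\}\times\{\pm1\}$ has mass $\pi_l=8t_l^2$, and cell $0$ has the remaining mass. Within a cell, the two signs are equally likely. Put
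$$
K((l,\sigma),y)=K(y,(l,\sigma))=\tfrac12(1+\sigma y_l)\quad\text{for }l\ge1,
$$
and $K=1/2$ on all other pairs. The functions $1$, $\sigma\mathbf 1_{\text{cell }l}$ and $y_l\mathbf 1_{\text{cube}}$ are orthogonal. It follows that the nonzero eigenvalues are $1/2$ and $\pm|t_l|$.

In Family II, $\Pi$ is uniform on $\{\pm1\}^d$ and
$$
K(x,y)=\frac12+\frac18\operatorname{Im}\prod_{l=1}^d(1+it_lx_ly_l).
$$
The product has modulus at most $e^{1/32}<2$, so $1/4\le K\le3/4$. The Walsh functions are eigenfunctions. The nonzero eigenvalues are among $1/2$, the numbers $t_l/8$, and the numbers $\pm\frac18\prod_{l\in I}t_l$ with $|I|\ge3$ odd.

In both families, $\sum_l|t_l|^s\le1/32$ implies membership in $\mathcal K_s$.

*The priors.* Let $V_\pm$ have the densities $\psi(v)(1\pm\cos2v)$, and let $\theta_\pm=\sin(V_\pm/q)$ for an integer $q$. For $k\le q$, the function $\sin^k(v/q)$ has frequencies in $[-1,1]$, so it is orthogonal to $\psi(v)\cos2v$. Thus $\theta_+$ and $\theta_-$ have the same moments up to order $q$.

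Let $Q_\theta$ be a polynomial in $\theta$ with values in measures. Suppose that it is a probability measure for $\theta\in[-1,1]$, and has total variation norm at most $M$ on the circle $|\theta|=2$. Its $k$-th coefficient then has norm at most $M2^{-k}$, so
$$
d_{TV}(\mathbb EQ_{\theta_+},\mathbb EQ_{\theta_-})\le M2^{-q}.\tag{5.1}
$$

The two priors take $t_l=a\theta_l$, where the $\theta_l$ are independent copies of $\theta_+$ or of $\theta_-$, respectively. We choose
$$
\text{I:}\quad q=\lceil10\log n\rceil,\ \ a=\sqrt{\frac q{128n}};\qquad\qquad
\text{II:}\quad q=\lceil4\log(n\rho)\rceil,\ \ a=\frac1{4\sqrt{n\rho}} .
$$
Let $d=\lfloor c_2(q/a)^s\rfloor$. Since $|\theta_\pm|\le|V_\pm|/q$, a small absolute $c_2$ ensures that $\mathbb E\sum_l|t_l|^s\le1/128$, whichever of the two laws each coordinate has. The terms are at most $a^s$, so the Chernoff bound gives
$$
\mathbb P\Big(\sum_l|t_l|^s>\frac1{32}\Big)\le e^{-1/(64a)}=o(1/d).\tag{5.2}
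$$
When $\sum_lt_l^2>1/16$, the law of the data may be defined arbitrarily.

*The data laws are close.* Pass from one prior to the other by changing one coordinate $l$ at a time, and condition on the other coordinates of $t$. By (5.2), we may assume that $\sum_{l'\ne l}|t_{l'}|^s\le1/32$, at a total cost of $o(1)$. The model is then well defined for every $\theta=\theta_l\in[-1,1]$.

In Family I the kernel is fixed, so we may reveal the points $X_1,\dots,X_n$. Their joint law is a polynomial in $\theta$. For complex $\theta$, the law of one point has norm at most $1+2|\pi_l|$, where $\pi_l=q\theta^2/(16n)$. So (5.1) applies with $M=e^{q/2}$. The sum over the coordinates is $d(\sqrt e/2)^q=o(1)$.

Family II is used only in the graph model. Reveal all coordinates of the points except the $l$-th ones, which are independent signs $\zeta_1,\dots,\zeta_n$. The edge probabilities then have the form
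$$
u_{ij}+\theta\,b_{ij}\zeta_i\zeta_j,\qquad \rho/4\le u_{ij}\le3\rho/4,\quad|b_{ij}|\le\rho a/4,
$$
with known $u_{ij}$ and $b_{ij}$. The likelihood ratio with respect to $\theta=0$ is the polynomial
$$
\ell_\theta=\sum_G\prod_{ij\in G}\frac{\theta\,b_{ij}(A_{ij}-u_{ij})}{u_{ij}(1-u_{ij})},
$$
where $G$ ranges over the graphs with all degrees even. Its terms are orthogonal under $\theta=0$, and $b_{ij}^2/(u_{ij}(1-u_{ij}))\le\rho a^2=1/(16n)$. For complex $|\theta|\le2$, put $\beta=|\theta|^2/(16n)$. Then
$$
\mathbb E_0|\ell_\theta|^2\le\sum_G\beta^{|G|}=\mathbb E\prod_{i<j}(1+\beta\zeta_i\zeta_j)\le\mathbb Ee^{\beta(\sum_i\zeta_i)^2/2}\le\Big(1-\frac{|\theta|^2}{16}\Big)^{-1/2}.\tag{5.3}
$$
So (5.1) applies with $M=2$, and the sum over the coordinates is $2d\,2^{-q}=o(1)$.

*The spectra are far apart.* The laws of $V_\pm$ are symmetric, continuous and distinct. After exchanging their names if necessary, there are constants $0<v_1<v_2$ such that
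$$
\mathbb P(V_+>v_2)>\mathbb P(V_->v_1).
$$
As $q\to\infty$, $q\theta_\pm$ converges in law to $V_\pm$. By Chebyshev's inequality, with probability $1-o(1)$ the number of $\theta_l>v_2/q$ under the first prior exceeds the number of $\theta_l>v_1/q$ under the second by at least $cd$. The same is true for $|\theta_l|$. In Family II, the eigenvalues with $|I|\ge3$ have modulus at most $a^3=o(a/q)$, and do not affect these counts.

In both families, therefore, at least $cd$ of the ordered positive eigenvalues differ by at least $(v_2-v_1)a/(8q)$. The $\delta_p$ distance is at least
$$
c\,d^{1/p}a/q\ge c\,(a/q)^{1-s/p}.
$$
Now $a/q$ is of order $1/\sqrt{n\log n}$ in Family I, and of order $1/(\sqrt{n\rho}\log(n\rho))$ in Family II. This proves the first bound. In the kernel matrix model, Family I suffices because $\rho=1$.

*The uniform error.* In Family II, take $d=1$ and compare $t=0$ with $t=a=1/(4\sqrt{n\rho})$. By (5.3) with $\theta=1$, the total variation distance is less than $1/10$. The values of $\lambda_2^+$ differ by $a/8$.

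In Family I, take $d=\lceil n^{1/3}\rceil$ and $\pi_1=\dots=\pi_d=\alpha:=\log n/(4n)$. Compare this with the prior that doubles the mass of one uniformly chosen cell $l\ge1$. All these pairs lie in $\mathcal K_s$ for large $n$, and the values of $\lambda_2^+$ differ by $c\sqrt{\log n/n}$. Let $\pi_0\ge1/4$ be the mass of cell $0$ before doubling. The likelihood ratios of one point, for the choices $l$ and $l'$, have inner product $1+\alpha^2/\pi_0+\alpha\mathbf 1\{l=l'\}$. The $\chi^2$ divergence for $n$ points is thus at most
$$
e^{4n\alpha^2}\big(1+e^{n\alpha}/d\big)-1=o(1).
$$
These two comparisons give the two terms of $\eta$. In the kernel matrix model, the second one suffices. $\square$
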